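\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\id}{\mathsf{id}}
\newcommand{\cut}{\mathsf{cut}}
\newcommand{\map}{\mathsf{map}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\up}{\mathsf{up}}
\newcommand{\inc}{\mathsf{inc}}
\newcommand{\test}{\mathsf{test}}
\newcommand{\unL}{\mathsf{unL}}
\newcommand{\unR}{\mathsf{unR}}
\newcommand{\done}{\mathsf{done}}
\newcommand{\main}{\mathsf{main}}
\newcommand{\wrong}{\mathsf{wrong}}
\newcommand{\arr}[1]{\langle #1\rangle}

\begin{document}

\title{The Limits of Weak Subsumption:\\
Polymorphic Recursion Has No Safe Decidable Extension}
\author{Claude}
\date{Autonomous unpublished manuscript}
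\maketitle

\begin{abstract}
We show that type inference for polymorphic recursion cannot be made decidable by typing more programs, unless type safety is given up. No decidable set contains all programs typable in the Milner--Mycroft system and excludes all programs that stop with a run-time type error. This holds already for one first-order function with two recursive calls. Hence typability is undecidable in every safe extension of that system. The proof is a direct reduction from counter machines, and it also yields the undecidability of semi-unification.

The question comes from the weak subsumption constraints of M\"uller and Niehren, which gain decidability by ignoring repeated variables. We prove two further limits for these constraints, over possibly infinite trees with a constant and a binary symbol. First, if the subtrees that replace a repeated variable are compared by a reflexive and symmetric relation closed under substitution, then satisfiability either stays as it is for weak subsumption or becomes undecidable. Second, a single ordinary subsumption atom among weak ones makes satisfiability undecidable.
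\end{abstract}

\section{Introduction}

We prove that every safe type system which types all programs of the Milner--Mycroft system \cite{Mycroft} has an undecidable typability problem. The Milner--Mycroft system is ML with polymorphic recursion: a recursive call may use any instance of the type of the function being defined. Its typability problem is equivalent to semi-unification \cite{Henglein,KTUtoplas}, which is undecidable \cite{KTU}.

That theorem leaves two ways out. One can accept fewer programs, as ML does, or one can accept more. M\"uller and Niehren \cite{MN} take the second way. They weaken the instance relation so that different occurrences of a variable may be replaced by different trees. The resulting constraints correspond to D\"orre's weak subsumption \cite{Doerre}, and they can be solved incrementally. The price is that some faulty programs are accepted. We ask whether a better weakening exists, and obtain three negative answers.

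\begin{enumerate}
\item No decidable analysis of any kind accepts all programs typable with polymorphic recursion and rejects all programs that go wrong (Theorem~\ref{thm:main} and Corollary~\ref{cor:ml}). This is our main result. It needs only finite types, first-order functions, and two recursive calls.
\item Over possibly infinite trees, weak subsumption is the only decidable member of a large family of instance relations, up to having the same satisfiable constraints (Theorem~\ref{thm:dichotomy}). The family is obtained by comparing the replacements of a variable through a reflexive and symmetric relation closed under substitution.
\item Over the same trees, one cannot keep the ordinary instance relation even for one selected atom while reading all others weakly (Theorem~\ref{thm:one}).
\end{enumerate}

\paragraph{Type Diagnosis and Type Safety.}
Consider the program
\[
F\,x = x, \qquad \main = \mathbf{case}\ F\,\bullet\ \mathbf{of}\ L\,y \Rightarrow \bullet \mid R\,y \Rightarrow \bullet ,
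\]
where $\bullet$ is a constant of type $o$, and $L,R$ are the injections into a sum. The function $F$ has type $\alpha\to\alpha$, and its call needs a type such as $o\to o+o$. This is a weak instance of $\alpha\to\alpha$, so weak subsumption accepts the program. At run time, the case distinction meets $\bullet$ and fails.

A diagnosis tool may overlook such an error, but a safe type system may not. One might hope to regain safety by a finer instance relation, or by recursive types, subtyping, or a flow analysis. Rice's theorem does not exclude this, since such a system is free to reject correct programs outside the Milner--Mycroft system. Nor does the undecidability of semi-unification, since an undecidable set has many decidable supersets. What has to be shown is that the typable programs and the faulty programs are \emph{recursively inseparable}: no decidable set contains the former and is disjoint from the latter.

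\paragraph{Related Work.}
Kfoury, Tiuryn and Urzyczyn \cite{KTU} proved semi-unification over finite trees undecidable, starting from Hooper's theorem on Turing machine immortality \cite{Hooper}. Dudenhefner \cite{Dudenhefner} gave a mechanized many-one reduction from the halting problem, which passes through uniformly bounded stack machines. D\"orre and Rounds \cite{DR} treated cyclic structures by encoding a word problem. Further undecidability results concern particular systems, such as rank-2 intersection types with polymorphic recursion \cite{TA} and context-sensitive data dependence \cite{Reps}. Decidable restrictions of polymorphic recursion include bimorphic recursion \cite{TD}. To our knowledge, no earlier result covers all safe extensions of the Milner--Mycroft system. The closest in form is Urzyczyn's theorem \cite{Urzyczyn} that typability in $F_\omega$ cannot be recursively separated from non-normalization. It concerns termination, and it uses quantification over type constructors.

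We borrow three ideas. From Hooper comes the idea of bounding a search by a nested simulation of the machine; the simulation is undone afterwards, as in \cite{KO}. Theorem~\ref{thm:dichotomy} adapts the word problem encoding of \cite{DR}. Theorem~\ref{thm:one} checks an imprecise computation by replaying it backwards, following Schmitz and Zetzsche \cite{SZ}.

\paragraph{Plan of the Paper.}
Section~\ref{sec:semantics} defines constraints and programs. Section~\ref{sec:naive} describes a simulation of counters which computes correctly but has no finite type. Section~\ref{sec:construction} repairs it and proves the main result. Section~\ref{sec:between} studies the ground between weak and ordinary subsumption. Section~\ref{sec:outlook} lists what remains open.

\section{Constraints, Programs, and Semantics}
\label{sec:semantics}

We fix a signature which contains a constant $o$ and a binary symbol $+$. Sums associate to the right. \emph{Trees} may be finite or infinite, and their leaves may be \emph{holes} $\alpha,\beta,\dots$ from a countably infinite set. A tree is \emph{rational} if it has finitely many distinct subtrees. The subtree of $t$ at position $\pi$ is $t/\pi$. A \emph{substitution} $\theta$ maps holes to trees.

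A tree $t$ is a \emph{weak instance} of $s$ if every position that carries a function symbol in $s$ carries the same symbol in $t$. It is a \emph{strong instance} of $s$ if $t=\theta s$ for some $\theta$. Our constraints are those of \cite{MN}, with $\sqsubseteq$ written for their $\subseteq$:
\[
\phi \ ::=\ x=y \ \mid\ x=f(\bar y)\ \mid\ x\sqsubseteq y\ \mid\ \phi\wedge\phi .
\]
Nested terms abbreviate equations with fresh variables. A \emph{weak solution} assigns trees to the variables such that all equations hold and, for every atom $x\sqsubseteq y$, the value of $x$ is a weak instance of the value of $y$. \emph{Strong solutions} are defined in the same way with strong instances.

\paragraph{Programs.}
We use a strict first-order language. Its \emph{values} and \emph{function expressions} are
\[
v ::= \bullet \mid L\,v \mid R\,v, \qquad
e ::= \id \mid L \mid R \mid \done \mid \bot \mid e\circ e \mid [e,e] \mid F ,
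\]
where $F$ ranges over \emph{names}. The first five expressions are \emph{primitive}. A \emph{program} consists of one equation $F=e_F$ for each of finitely many names, and an expression $\main$.

Applying an expression to a value yields a value, yields $\wrong$, or diverges. The primitive $\id$ returns its argument, $L$ and $R$ tag it, $\done$ returns $\bullet$, and $\bot$ diverges. The other rules are
\[
\begin{gathered}
F(v)=e_F(v),\qquad (e\circ e')(v)=e(e'(v)),\\
[e,e'](L\,v)=e(v),\qquad [e,e'](R\,v)=e'(v),\qquad [e,e'](\bullet)=\wrong .
\end{gathered}
\]
Evaluation is by value, and $\wrong$ aborts it. A program \emph{goes wrong} if $\main(\bullet)=\wrong$.

\paragraph{Types.}
Types are trees. Given one \emph{declaration} $F:A_F\to B_F$ for every name, we derive judgements by the following rules, where $\theta$ is any substitution:
\[
\begin{gathered}
\id:A\to A\qquad L:A\to A+B\qquad R:B\to A+B\qquad \done:A\to o\qquad \bot:A\to B\\[1ex]
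F:\theta A_F\to\theta B_F\qquad
\frac{e':A\to B\quad e:B\to C}{e\circ e':A\to C}\qquad
\frac{e:A\to C\quad e':B\to C}{[e,e']:A+B\to C}
\end{gathered}
\]
The equation of $F$ is \emph{well typed} if $e_F:A_F\to B_F$. A \emph{typing} of a program consists of declarations together with derivations showing that all equations are well typed and that $\main:o\to o$. A program is \emph{typable} if it has a typing in which all types are finite. This is Mycroft's discipline for our language.

\begin{proposition}\label{prop:safe}
A program that has a typing, finite or not, does not go wrong.
\end{proposition}

\begin{proof}
Define $v\in A$ inductively: $\bullet\in o$; $L\,v\in A+B$ if $v\in A$; and $R\,v\in A+B$ if $v\in B$. Suppose that $e:A\to B$, that $v\in A$, and that $e(v)$ terminates. Induction on the evaluation shows that the result is a value in $B$. For a name $F$ we use $e_F:\theta A_F\to\theta B_F$, which holds because derivations are closed under substitution. For a case distinction we use $\bullet\notin A+B$.
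\end{proof}

\begin{proposition}\label{prop:constraint}
From a program $P$ one can compute a constraint $\phi_P$ which has a strong solution iff $P$ has a typing, and a strong solution in finite trees iff $P$ is typable.
\end{proposition}

\begin{proof}
Take variables $x_e,y_e$ for the argument and result type of each subexpression occurrence $e$. An occurrence $e$ of a name $F$ gives the atom $x_e+y_e\sqsubseteq x_{e_F}+y_{e_F}$. All other rules, and the condition on $\main$, are equations.
\end{proof}

\section{An Untypable Simulation}
\label{sec:naive}

A \emph{counter machine} has counters numbered $0,\dots,d-1$ and finitely many states. There are two final states, $\mathsf{yes}$ and $\mathsf{no}$, and a non-final initial state $q_0$. Every non-final state $q$ has one instruction, of one of two forms:
\begin{itemize}
\item $(\mathrm{inc}\ i,q')$: increase counter $i$ and go to $q'$;
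\item $(\mathrm{test}\ i,q',q'')$: if counter $i$ is zero, go to $q'$; otherwise decrease it and go to $q''$.
\end{itemize}
Configurations are pairs $(q,c)$ with $c\in\mathbb N^d$. We write $\delta_i$ for the $i$-th unit vector. The machine \emph{accepts} or \emph{rejects} if its run from $(q_0,\bar 0)$ reaches $\mathsf{yes}$ or $\mathsf{no}$, respectively.

Counter machines compute all partial recursive functions \cite{Minsky}, and there are two disjoint recursively enumerable sets that are recursively inseparable \cite{Rogers}. Hence the accepting and the rejecting machines are recursively inseparable. We assume that machines are \emph{acyclic}: no run, from any configuration, repeats a configuration. This is achieved by increasing an additional counter after every instruction.

To store counters in values, put
\[
j\cdot v = R^jL\,v, \qquad c\cdot v=c_0\cdot(c_1\cdot\,\cdots\,(c_{d-1}\cdot v)).
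\]
We call $v$ the \emph{payload}. We abbreviate
\[
e\oplus e'=[L\circ e,\ R\circ e'],\qquad \unL=[\id,\bot],\qquad \unR=[\bot,\id],
\]
and write $e^k$ for the $k$-fold composition of $e$.

The first counter is easy to change. To reach the others we must apply a function $e$ underneath a counter. The obvious definition is
\[
F = e\oplus F .
\]
It satisfies $F(j\cdot v)=j\cdot e(v)$. However, its argument type must have the form $A=A_0+A'$, where $A'$ is an instance of $A$. No finite tree has this property.

A machine that halts after $n$ steps needs counter values up to $n$ only. Suppose we had a function
\begin{equation}\label{eq:cut}
\cut:\ \alpha_1+\dots+\alpha_n+\beta\ \to\ \alpha_1+\dots+\alpha_n+\beta'
\end{equation}
which returns $j\cdot v$ unchanged for $j<n$. Since $\beta$ and $\beta'$ are unrelated, $\cut$ can lengthen or shorten a sum. The equation $F=e\oplus(\cut\circ F\circ\cut)$ then has a finite type, and it works for counter values up to $n$.

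For known $n$ we could take $\cut=\id\oplus(\cdots\oplus(\id\oplus\bot))$. But a reduction cannot know $n$. We therefore define $\cut$ by running the machine itself, one step for each $R$ in the argument. This is circular, because the machine uses $\cut$. The recursion is nevertheless well founded: during the first $j$ steps all counters are at most $j$, and handling them needs $\cut$ only below $j$.

\section{Construction}
\label{sec:construction}

Figure~\ref{fig:program} defines a program $P_M$ for every counter machine $M$. Its names are $\cut$, $\out$, $T_q$, $V_q$, and one name $\map(e)$ for each of the finitely many expressions $e$ for which the figure uses it.

\begin{figure}[htb]
\centering
\fbox{$\begin{array}{rcll}
\multicolumn{4}{l}{\textit{Abbreviations}}\\
\up&=&R\circ\cut\\
\map^0(e)&=&e,\qquad \map^{i+1}(e)=\map(\map^i(e))\\
\out_0&=&\id,\qquad \out_{i+1}=\out\circ\map(\out_i)\\
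\inc_i&=&\map^i(\up)\\
\test_i&=&\out_i\circ\map^i(L\oplus\cut)\\
S_q&=&\unR\circ\test_i\circ T_{q'}\circ\inc_i & q:(\mathrm{inc}\ i,q')\\
S_q&=&[\unL\circ\test_i\circ T_{q'},\ \inc_i\circ T_{q''}]\circ\test_i & q:(\mathrm{test}\ i,q',q'')\\[1.5ex]
\multicolumn{4}{l}{\textit{Equations}}\\
\map(e)&=&e\oplus(\cut\circ\map(e)\circ\cut)\\
\out&=&[L\oplus L,\ (\up\oplus\up)\circ\out\circ\cut]\\
\cut&=&\unL^d\circ T_{q_0}\circ L^d\\
T_q&=&[\map^d(L),\ \map^d(R)\circ S_q]\circ\out_d & q\text{ not final}\\
T_q&=&\bot & q\text{ final}\\
V_q&=&V_{q'}\circ\inc_i & q:(\mathrm{inc}\ i,q')\\
V_q&=&[V_{q'},V_{q''}]\circ\test_i & q:(\mathrm{test}\ i,q',q'')\\
V_{\mathsf{yes}}&=&\done\\
V_{\mathsf{no}}&=&\done\circ\map^d(\unL)\\[1.5ex]
\main&=&V_{q_0}\circ L^d
\end{array}$}
\caption{The Program $P_M$}
\label{fig:program}
\end{figure}

The function $\out_i$ fetches a tag from underneath $i$ counters. The function $T_q$ uses it to inspect the payload. If the payload begins with $L$, then $T_q$ returns its argument. If it begins with $R$, then $T_q$ removes this tag, calls $S_q$, and puts the tag back. The expression $S_q$ performs one machine step, recurses, and undoes the step. Since $T_q$ returns the counters it was given, each configuration can have its own payload type. This keeps unreachable configurations from affecting the type of $\cut$. Finally, $V_q$ runs the machine to its end and treats the payload as a sum if the answer is $\mathsf{no}$.

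In the next four lemmas, $M$ halts after exactly $n\ge1$ steps. Its run is $(q_t,c^t)$ for $0\le t\le n$. All entries of $c^t$ are at most $t$.

\paragraph{Evaluation.}
We say that $\cut$ is \emph{correct below $j$} if $\cut(k\cdot v)=k\cdot v$ for all $k<j$ and all values $v$. We put $k\cdot\wrong=\wrong$.

\begin{lemma}\label{lem:ops}
Let $\cut$ be correct below $j$, and let $X\in\{L,R\}$. For $c\in\{0,\dots,j\}^i$ we have
\[
\map^i(e)(c\cdot v)=c\cdot e(v)\quad\text{if $e(v)$ terminates},\qquad
\out_i(c\cdot X v)=X(c\cdot v).
\]
For $c\in\{0,\dots,j\}^d$ we have
\[
\inc_i(c\cdot v)=(c+\delta_i)\cdot v\quad\text{if }c_i<j,\qquad
\test_i(c\cdot v)=\begin{cases}L(c\cdot v)&\text{if }c_i=0,\\ R((c-\delta_i)\cdot v)&\text{if }c_i>0.\end{cases}
\]
\end{lemma}

\begin{proof}
We first show $\map(e)(k\cdot v)=k\cdot e(v)$ and $\out(k\cdot Xv)=X(k\cdot v)$ by induction on $k\le j$. For $k=0$, the left branches of the two equations give these results. For $k+1\le j$, the right branches apply $\cut$ only to values of the form $k\cdot w$. They therefore yield $R(k\cdot e(v))$ and $X(R(k\cdot v))$, as required. Induction on $i$ now gives the first two claims.

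For the other two, note that $(L\oplus\cut)(0\cdot v)=L(0\cdot v)$. For $k<j$ we also have $\up(k\cdot v)=(k+1)\cdot v$ and $(L\oplus\cut)((k+1)\cdot v)=R(k\cdot v)$. Apply these underneath the first $i$ counters.
\end{proof}

\begin{lemma}\label{lem:run}
The function $\cut$ is correct below $n$. If $M$ accepts, then $\main(\bullet)=\bullet$. If $M$ rejects, then $P_M$ goes wrong.
\end{lemma}

\begin{proof}
Correctness below $0$ is vacuous. Let $\cut$ be correct below some $j<n$. For a value $v$ and $t\le j$, put $w_t=(j-t)\cdot v$. We show by downward induction on $t$ that
\[
T_{q_t}(c^t\cdot w_t)=c^t\cdot w_t .
\]
The states $q_0,\dots,q_j$ are not final, and all entries of $c^0,\dots,c^j$ are at most $j$. Hence Lemma~\ref{lem:ops} applies to every operation below.

For $t=j$ we have $w_j=L\,v$. So $\out_d$ yields $L(c^j\cdot v)$, and $\map^d(L)$ restores the argument. For $t<j$ we have $w_t=R\,w_{t+1}$, and $\out_d$ yields $R(c^t\cdot w_{t+1})$. Then $S_{q_t}$ changes the counters to $c^{t+1}$ and calls $T_{q_{t+1}}$, which returns its argument by induction. The rest of $S_{q_t}$ restores $c^t$: it decreases the counter after an increment, repeats a successful zero test, or increases the counter after a decrement. Finally $\map^d(R)$ restores $w_t$.

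For $t=0$ this gives $\cut(j\cdot v)=j\cdot v$. Thus $\cut$ is correct below $j+1$, and by induction below $n$.

Lemma~\ref{lem:ops} with $j=n$ now shows $\main(\bullet)=V_{q_n}(c^n\cdot\bullet)$. This is $\bullet$ if $q_n=\mathsf{yes}$. It is $\wrong$ if $q_n=\mathsf{no}$, because $\unL(\bullet)=\wrong$.
\end{proof}

\paragraph{Typing.}
All types in the next two lemmas are finite. We write
\[
\arr{A_j}=\arr{A_0,\dots,A_n}=A_0+\dots+A_n+o .
\]
For a family indexed by $c\in\{0,\dots,n\}^i$, the type $\arr{A_c}$ is obtained by nesting this notation $i$ times, with the first coordinate outermost. Thus $A_c$ is the type of the payload under the counters $c$. We call $\{0,\dots,n\}^d$ the \emph{box}.

\begin{lemma}\label{lem:optypes}
Declare $\cut$ as in \eqref{eq:cut}. Then $\out$ and the names $\map(e)$ can be declared such that their equations are well typed, and such that the following holds for all families indexed by the box.
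\begin{enumerate}
\item $\map^d(e):\arr{A_c}\to\arr{B_c}$, if $e\in\{L,R,\unL\}$ and $e:A_c\to B_c$ for all $c$.
\item $\out_d:\arr{A_c+B_c}\to\arr{A_c}+\arr{B_c}$.
\item $\inc_i:\arr{A_c}\to\arr{B_c}$, if $A_c=B_{c+\delta_i}$ whenever $c_i<n$.
\item $\test_i:\arr{A_c}\to\arr{B_c}+\arr{C_c}$, if $A_c=B_c$ whenever $c_i=0$, and $A_c=C_{c-\delta_i}$ whenever $c_i>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:cut}, the function $\cut$ converts in both directions between $A_1+\dots+A_n+o$ and $\arr{A_1,\dots,A_n,C}$, for any $C$. Hence, for arbitrary types,
\begin{align}
\up&:\arr{A_0,\dots,A_n}\to\arr{C,A_0,\dots,A_{n-1}},\label{eq:up}\\
L\oplus\cut&:\arr{A_0,\dots,A_n}\to\arr{A_0,B_1,\dots,B_n}+\arr{A_1,\dots,A_n,C}.\label{eq:down}
\end{align}

Declare $\out:\arr{\alpha_j+\beta_j}\to\arr{\alpha_j}+\arr{\beta_j}$. The left branch of its equation has the required type $\alpha_0+\beta_0\to\arr{\alpha_j}+\arr{\beta_j}$. In the right branch, $\cut$ converts the argument to $\arr{\alpha_1+\beta_1,\dots,\alpha_n+\beta_n,o+o}$. The recursive call yields $\arr{\alpha_1,\dots,\alpha_n,o}+\arr{\beta_1,\dots,\beta_n,o}$. By \eqref{eq:up}, the expression $\up\oplus\up$ takes this to the declared result type.

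We treat the names $\map(e)$ in order of their nesting depth, so that all names in $e$ are already declared. If $e$ has a type at all, then first-order unification gives it a most general type. Let $A_j\to B_j$, for $0\le j\le n$, be copies of this type with disjoint holes, and declare $\map(e):\arr{A_j}\to\arr{B_j}$. The left summand in the equation is handled by $e:A_0\to B_0$, and the right one by
\[
A_1+\dots+A_n+o\xrightarrow{\cut}\arr{A_1,\dots,A_n,A_n}
\xrightarrow{\map(e)}\arr{B_1,\dots,B_n,B_n}\xrightarrow{\cut}B_1+\dots+B_n+o .
\]
The middle step is an instance of the declaration because the copies have disjoint holes. For the same reason, the following rule holds for all types $C_j,D_j$:
\begin{equation}\label{eq:map}
\text{if } e:C_j\to D_j\text{ for all }j\le n,\text{ then }\map(e):\arr{C_j}\to\arr{D_j}.
\end{equation}

Iterating \eqref{eq:map} gives claim 1. Together with the declaration of $\out$, it gives claim 2 for every $\out_i$ and families indexed by $\{0,\dots,n\}^i$, by induction on $i$. For claims 3 and 4, fix the first $i$ coordinates of $c$ and use \eqref{eq:up} or \eqref{eq:down} along coordinate $i$. The entries there are the nested sums over the remaining coordinates. Then apply \eqref{eq:map} $i$ times, followed by $\out_i$ in claim 4. These inductions also show that each $e$ does have a type when $\map(e)$ is declared.
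\end{proof}

\begin{lemma}\label{lem:typable}
If $M$ accepts, then $P_M$ is typable.
\end{lemma}

\begin{proof}
We extend the declarations of Lemma~\ref{lem:optypes}. For $c$ in the box, let $h(q,c)$ be the number of steps after which the run from $(q,c)$ is first in a final state or outside the box. This number is finite since $M$ is acyclic. It is positive if $q$ is not final, and it drops by one with every step that stays in the box. The run from $(q_0,\bar0)$ stays in the box, so
\begin{equation}\label{eq:h}
h(q_0,\bar0)=n .
\end{equation}

Write $A\sim_h B$ if $A=C_1+\dots+C_h+A'$ and $B=C_1+\dots+C_h+B'$ for some types $C_1,\dots,C_h,A',B'$. For $h=0$ this always holds. Let $D=o+\dots+o$ have more summands than any value $h(q,c)$, so that $D\sim_{h(q,c)}D$ always holds. We declare
\[
T_q:\ \arr{\alpha^c_1+\dots+\alpha^c_{h(q,c)}+\beta^c}\ \to\ \arr{\alpha^c_1+\dots+\alpha^c_{h(q,c)}+\gamma^c},
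\]
with separate holes for each $c$. The instances of this declaration are exactly the types $\arr{A_c}\to\arr{B_c}$ with $A_c\sim_{h(q,c)}B_c$ for all $c$.

\emph{The equation of $\cut$.} Let $A_{\bar0}\to B_{\bar0}$ be the type \eqref{eq:cut}, and let $A_c=B_c=D$ for $c\ne\bar0$. By \eqref{eq:h} we have $T_{q_0}:\arr{A_c}\to\arr{B_c}$. Moreover, $L^d:A_{\bar0}\to\arr{A_c}$ and $\unL^d:\arr{B_c}\to B_{\bar0}$. So the equation is well typed.

\emph{The equation of $T_q$.} For final $q$ there is nothing to show. Otherwise the declared type has the form $\arr{\alpha^c_1+A_c}\to\arr{\alpha^c_1+B_c}$ with $A_c\sim_{h(q,c)-1}B_c$. By claims 1 and 2 of Lemma~\ref{lem:optypes}, it suffices to derive $S_q:\arr{A_c}\to\arr{B_c}$.

Let the instruction be $(\mathrm{inc}\ i,q')$. Put
\[
(A'_c,B'_c)=\begin{cases}(A_{c-\delta_i},B_{c-\delta_i})&\text{if }c_i>0,\\ (D,D)&\text{if }c_i=0.\end{cases}
\]
For $c_i>0$ we have $h(q',c)=h(q,c-\delta_i)-1$. Hence $A'_c\sim_{h(q',c)}B'_c$ for all $c$, and claims 3 and 4 give
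\[
\arr{A_c}\xrightarrow{\inc_i}\arr{A'_c}\xrightarrow{T_{q'}}\arr{B'_c}
\xrightarrow{\test_i}\arr{B'_c}+\arr{B_c}\xrightarrow{\unR}\arr{B_c}.
\]

Let the instruction be $(\mathrm{test}\ i,q',q'')$. Put
\[
(A'_c,B'_c)=\begin{cases}(A_c,B_c)&\text{if }c_i=0,\\ (D,D)&\text{if }c_i>0,\end{cases}
\qquad
(A''_c,B''_c)=\begin{cases}(A_{c+\delta_i},B_{c+\delta_i})&\text{if }c_i<n,\\ (D,D)&\text{if }c_i=n.\end{cases}
\]
As before, $A'_c\sim_{h(q',c)}B'_c$ and $A''_c\sim_{h(q'',c)}B''_c$ for all $c$. Claim 4 gives $\test_i:\arr{A_c}\to\arr{A'_c}+\arr{A''_c}$. Writing $\arr D$ for the constant family, we type the two branches by
\[
\begin{gathered}
\arr{A'_c}\xrightarrow{T_{q'}}\arr{B'_c}\xrightarrow{\test_i}\arr{B_c}+\arr{D}\xrightarrow{\unL}\arr{B_c},\\
\arr{A''_c}\xrightarrow{T_{q''}}\arr{B''_c}\xrightarrow{\inc_i}\arr{B_c}.
\end{gathered}
\]

\emph{The equations of $V_q$, and $\main$.} Let $E_{q,c}=o+o$ if the run from $(q,c)$ reaches $\mathsf{no}$ without leaving the box, and let $E_{q,c}=o$ otherwise. Declare $V_q:\arr{E_{q,c}}\to o$. The type $E_{q,c}$ is unchanged by a step that stays in the box. So claims 3 and 4 type the equations for non-final $q$. The equation of $V_{\mathsf{yes}}$ is immediate. That of $V_{\mathsf{no}}$ follows from claim 1, since $E_{\mathsf{no},c}=o+o$ for all $c$. As $M$ accepts, we have $E_{q_0,\bar0}=o$, and hence $\main:o\to o$.
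\end{proof}

\paragraph{Two Recursive Calls.}
A program is a \emph{two-call program} if it has a single equation
\[
G=e_3\circ(G\oplus\id)\circ e_2\circ(G\oplus\id)\circ e_1 ,
\]
where $e_1,e_2,e_3$ contain no names, and its main expression is $\unL\circ G\circ L$.

\begin{lemma}\label{lem:two}
From a program $P$ one can compute a two-call program which is typable if $P$ is typable, and which goes wrong if $P$ goes wrong.
\end{lemma}

\begin{proof}
Introduce a name $F_0$ for $\main$ and names for subexpressions, inserting $\id$ where necessary. Every equation then has the form $F_k=p$ with $p$ primitive, or $F_k=F_m\circ F_l$, or $F_k=[F_l,F_m]$. A typing is preserved by declaring each new name with the type its expression has in the derivation. In the last two forms, we call the occurrence of $F_l$ \emph{first} and that of $F_m$ \emph{second}.

Next we ensure that every name has at most one first and at most one second occurrence. If $F$ has $r\ge2$ occurrences, take fresh names $F',F''$. Replace one occurrence by $F'$ and the others by $F''$. Add the equations $F'=I\circ F$ and $F''=F\circ I'$, where $I,I'$ are fresh names for $\id$. Repeat this with $F''$, which has $r-1$ occurrences. The names $F',F''$ are declared like $F$, and $I,I'$ with $\alpha\to\alpha$.

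Now define $e_1,e_2,e_3$ by the following finite case distinctions. Unlisted tags lead to $\bot$.
\[
\begin{array}{l|l|l|l}
F_k & e_1 & e_2 & e_3\\ \hline
p & k\cdot v\mapsto R(k\cdot p(v)) & R(k\cdot v)\mapsto R(k\cdot v) & R(k\cdot v)\mapsto k\cdot v\\
F_m\circ F_l & k\cdot v\mapsto L(l\cdot v) & L(l\cdot v)\mapsto L(m\cdot v) & L(m\cdot v)\mapsto k\cdot v\\
{}[F_l,F_m] & k\cdot Lv\mapsto L(l\cdot v) & L(l\cdot v)\mapsto R(k\cdot v) & R(k\cdot v)\mapsto k\cdot v\\
 & k\cdot Rv\mapsto R(k\cdot v) & R(k\cdot v)\mapsto L(m\cdot v) & L(m\cdot v)\mapsto k\cdot v
\end{array}
\]
By the condition on occurrences, the patterns in each column are disjoint. Induction on evaluation gives $G(k\cdot v)=k\cdot F_k(v)$ whenever $F_k(v)$ terminates, including the outcome $\wrong$.

Suppose the declarations $F_k:A_k\to B_k$ belong to a finite typing, and rename their holes apart. Declare $G:A_0+A_1+\dots+o\to B_0+B_1+\dots+o$. The substitutions used at first occurrences concern disjoint sets of holes. Their union instantiates the call of $G$ that follows $e_1$. The second occurrences likewise instantiate the other call.

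It remains to type the values $R(k\cdot v)$ that bypass a call. At the first call, $v$ gets the type $B_k$ if $F_k$ is primitive, and the right summand of $A_k$ if $F_k$ is a case distinction. At the second call, $v$ gets the type $B_k$. Unused summands are $o$. Each entry of the table is now typed by the derivation for the equation of $F_k$.
\end{proof}

We can now state the main result.

\begin{theorem}[Inseparability]\label{thm:main}
No decidable set contains all typable two-call programs and no two-call program that goes wrong.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:two} to $P_M$. The result is computable from $M$. It is typable if $M$ accepts (Lemma~\ref{lem:typable}), and it goes wrong if $M$ rejects (Lemma~\ref{lem:run}). A decidable set as in the statement would thus separate the accepting from the rejecting machines.
\end{proof}

Two calls are necessary. An equation with one recursive call gives a single inequality, whose solvability over finite trees is decidable \cite{KMNS}. If it is solvable, a principal type can be computed \cite{Henglein}, and $\main$ can then be checked by unification.

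The theorem carries over to the Milner--Mycroft calculus itself, which has no built-in sums. We consider $\lambda$-terms with a polymorphic $\mathbf{fix}$ and one constant $\bullet:o$. Such a term \emph{goes wrong} if its evaluation gets stuck at an application of $\bullet$. A type system is \emph{safe} if no closed term that it types goes wrong.

\begin{corollary}[Safe Extensions]\label{cor:ml}
Typability is undecidable in every safe type system that types all closed terms typable in the Milner--Mycroft system. This holds both for call-by-value and for call-by-name evaluation.
\end{corollary}

\begin{proof}
We translate two-call programs into continuation-passing style \cite{Plotkin}. On types, let $\alpha^*=\alpha$, $o^*=o$, and $(A+B)^*=(A^*\to o)\to(B^*\to o)\to o$. Types with any other root symbol are sent to $o$. This translation commutes with substitution. On expressions, let $G^*=G$ and
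\[
\begin{array}{ll}
\id^*=\lambda xk.\,k\,x, & \done^*=\lambda xk.\,k\,\bullet,\\
L^*=\lambda xk.\,k\,(\lambda lr.\,l\,x), & R^*=\lambda xk.\,k\,(\lambda lr.\,r\,x),\\
\bot^*=\mathbf{fix}\,b.\,\lambda xk.\,b\,x\,k, & (f\circ g)^*=\lambda xk.\,g^*\,x\,(\lambda y.\,f^*\,y\,k),\\
\multicolumn{2}{l}{[f,g]^*=\lambda xk.\,x\,(\lambda y.\,f^*\,y\,k)\,(\lambda y.\,g^*\,y\,k).}
\end{array}
\]
A program becomes $\main^*\,\bullet\,(\lambda x.x)$, with $\mathbf{fix}\,G.\,e_G^*$ in place of $G$.

Give $G$ the type scheme that generalizes $A_G^*\to(B_G^*\to o)\to o$ over all its holes. By induction on derivations, $e:A\to B$ implies $e^*:A^*\to(B^*\to o)\to o$. So typable programs become typable terms.

Let $\bullet^*=\bullet$, $(Lv)^*=\lambda lr.\,l\,v^*$, and $(Rv)^*=\lambda lr.\,r\,v^*$. By induction on evaluation, $e^*\,v^*\,k$ evaluates to $k\,w^*$ if $e(v)=w$, and it gets stuck at an application of $\bullet$ if $e(v)=\wrong$. All arguments that arise are values, so the two strategies agree. Hence programs that go wrong become terms that go wrong, and Theorem~\ref{thm:main} applies.
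\end{proof}

The corollary assumes nothing about the types or the rules of the extension. Recursive types, subtyping, unions, intersections and higher-rank polymorphism are all covered, as long as the resulting system is safe. At the level of constraints we obtain the following.

\begin{corollary}[Strong Subsumption]\label{cor:strong}
No decidable set contains all constraints with a strong solution in finite trees, and only constraints with a strong solution in arbitrary trees.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:main} with Propositions~\ref{prop:safe} and~\ref{prop:constraint}.
\end{proof}

For our signature, this contains the undecidability of semi-unification over finite, rational, and arbitrary trees at once.

\section{Between Weak and Strong Subsumption}
\label{sec:between}

Type diagnosis does not demand safety. It would already profit from a decidable check that finds more errors than weak subsumption. We examine two ways of building one. Throughout this section, solutions range over finite and infinite trees, as in \cite{MN}.

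Both proofs store information in trees indexed by words. Let $\Gamma=\{g_1,\dots,g_k\}$ be an alphabet. A \emph{$\Gamma$-tree} is an infinite tree $t=\ell+t_1+\dots+t_k$ in which every $t_i$ is again a $\Gamma$-tree. Put $t.\varepsilon=t$ and $t.(g_iw)=t_i.w$. The \emph{label} $t(w)$ is the first summand of $t.w$. Every assignment of trees to the words of $\Gamma^*$ is the labelling of exactly one $\Gamma$-tree. For a fixed word $w$, the expressions $x.w$ and $x(w)$ can be defined by finitely many equations, so we use them in constraints.

\paragraph{Approximate Agreement.}
The first way is to ask that the replacements of a hole be similar, though not necessarily equal.

\begin{definition}[Tolerance]
A \emph{tolerance} is a reflexive and symmetric relation $\approx$ on trees such that $s\approx t$ implies $\theta s\approx\theta t$ for every substitution $\theta$. A weak instance $t$ of $s$ is an \emph{$\approx$-instance} if $t/\pi\approx t/\pi'$ whenever $s/\pi$ and $s/\pi'$ are the same hole. An \emph{$\approx$-solution} reads $\sqsubseteq$ as this relation.
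\end{definition}

Equality gives strong instances, and the universal relation gives weak instances. Other tolerances are agreement up to a fixed depth, with holes counted as symbols, and equality after identifying certain constants. Closure under substitution is necessary if the instance relation is to be transitive. Indeed, if $s\approx t$, then $s+t$ is an $\approx$-instance of $\alpha+\alpha$, and $\theta s+\theta t$ is an $\approx$-instance of $s+t$.

The next lemma is a form of the powerset construction in \cite{Doerre}. We include its proof for completeness. Fix a hole $*$.

\begin{lemma}\label{lem:rational}
A constraint $\phi$ with a weak solution has one in rational trees that contain no hole other than $*$.
\end{lemma}

\begin{proof}
Let $\sigma$ be a weak solution. For a tree $t$, let $U(t)$ be the set of variables $x$ of $\phi$ such that $t$ is a weak instance of $\sigma(x)$. We define a tree $t_X$ for every set $X$ that is contained in some $U(t)$.

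Consider the equations $x=f(\bar y)$ of $\phi$ with $x\in X$. If there are none, put $t_X=*$. Otherwise they all have the same symbol $f$, namely the root symbol of $t$. Let $X_i$ be the union of the sets $U(\sigma(y_i))$ over these equations. Then $X_i\subseteq U(t/i)$, and we put $t_X=f(t_{X_1},\dots,t_{X_r})$, where $r$ is the arity of $f$. These trees are rational, as there are finitely many sets $X$.

If $X\supseteq Y$ and $t_Y\ne *$, then $t_X$ has the same root symbol as $t_Y$, and $X_i\supseteq Y_i$. By induction on positions, $X\supseteq Y$ implies that $t_X$ is a weak instance of $t_Y$. Thus $x\mapsto t_{U(\sigma(x))}$ satisfies all atoms $x\sqsubseteq y$ and $x=y$. It also satisfies each equation $x=f(\bar y)$, since $X=U(\sigma(x))$ gives $X_i=U(\sigma(y_i))$.
\end{proof}

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $\approx$ be a tolerance. Either the constraints with an $\approx$-solution are exactly those with a weak solution, or the existence of an $\approx$-solution is undecidable.
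\end{theorem}

\begin{proof}
Suppose $\approx$ relates any two rational trees with no hole other than $*$. Then the first alternative holds by Lemma~\ref{lem:rational}.

Otherwise, fix two such trees $s\not\approx t$. No two distinct holes are related by $\approx$, since a substitution maps them to $s$ and $t$. Describe $s$ and $t$ by finitely many equations for variables $x_s$ and $x_t$, with a variable $z$ in place of $*$. Add $o\sqsubseteq z$ and $o+o\sqsubseteq z$, which force $z$ to be a hole. In every $\approx$-solution, the pair $(x_s,x_t)$ is then a renaming of $(s,t)$, so $x_s\not\approx x_t$.

Take a finitely presented monoid with generators $\Gamma=\{g_1,\dots,g_k\}$ and undecidable word problem \cite{Post}. Given words $u_0,v_0$, add the following constraints:
\begin{enumerate}
\item $x=\ell+x_1+\dots+x_k$, and $x_i\sqsubseteq x$ for all $i$;
\item $y=o+y+\dots+y$ and $y'=(o+o)+y'+\dots+y'$, each with $k$ recursive occurrences, and $y\sqsubseteq x$, $y'\sqsubseteq x$;
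\item $x.u=x.v$ for every defining relation $u=v$;
\item $x_s+x_t\sqsubseteq x(u_0)+x(v_0)$.
\end{enumerate}
We show that there is an $\approx$-solution iff $u_0\ne v_0$ in the monoid.

Consider an $\approx$-solution. By item 1 and induction on depth, $x$ is a $\Gamma$-tree. By item 2, each of its labels has both $o$ and $o+o$ as weak instances, and is therefore a hole. If $x(w)=x(w')$, then $x_i\sqsubseteq x$ gives $x(g_iw)\approx x(g_iw')$. These are holes, so they are equal. Item 3 gives $x(uw)=x(vw)$ for all $w$. Hence words that are equal in the monoid have the same label. By item 4 and $x_s\not\approx x_t$, the labels of $u_0$ and $v_0$ differ.

Conversely, let $u_0\ne v_0$ in the monoid. Take one hole for each element of the monoid, and let $x(w)$ be the hole for the class of $w$. The equations hold. Each $x_i$ is a strong instance of $x$, by the substitution that multiplies on the left with $g_i$. The trees $y$ and $y'$ are strong instances of $x$ by constant substitutions. Item 4 holds strongly because its two holes are distinct. Every strong solution is an $\approx$-solution.
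\end{proof}

For example, suppose we only demand that the replacements of a hole have the same root symbol, with holes counted as symbols. This makes $o+(o+o)\sqsubseteq z+z$ unsatisfiable, although it has a weak solution. So even this check leads to undecidability.

\paragraph{One Strong Atom.}
The second way is to keep full precision at one selected atom.

\begin{theorem}[One Strong Atom]\label{thm:one}
Satisfiability is undecidable for constraints in which one atom $x\sqsubseteq y$ is read strongly and all others are read weakly.
\end{theorem}

\begin{proof}
Encode the counters $i,j$ of a two-counter machine as the number $2^i3^j$ \cite{Minsky}. Its instructions become finitely many \emph{rules} $\rho$ of the form
\[
(q,\ km+r)\ \to\ (q',\ k'm+r')\qquad\text{for all }m\ge0,
\]
with constants $k,k'\ge1$ and $r,r'\ge0$. For instance, increment, decrement, and zero test of the first counter are $m\mapsto2m$, $2m\mapsto m$, and $2m+1\mapsto2m+1$. It is undecidable whether the final state $q_f$ is reachable from $(q_0,1)$. Each rule extends to an increasing bijection $f_\rho(n)=k'(n-r)/k+r'$ of the rationals.

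\emph{The constraint.} Let $\Gamma$ consist of two letters $a,\#$ and the rules. For each state $q$ take variables $x_q$ and $\bar x_q$. A \emph{link} $(x,u,w;\,x',u',w')$ consists of fresh variables $y,y'$ and the constraints
\[
y\sqsubseteq x,\qquad y.w=y'.w',\qquad x'\sqsubseteq y' .
\]
For each rule $\rho$ as above, we add a \emph{forward} and a \emph{backward} link:
\[
(x_q,\,a^k,\,a^r\#;\ x_{q'},\,a^{k'},\,a^{r'}\#\rho),\qquad
(\bar x_{q'},\,a^{k'},\,a^{r'}\#\rho;\ \bar x_q,\,a^k,\,a^r\#).
\]
We force all variables $x_q,\bar x_q,y,y'$ to be $\Gamma$-trees, by making them weak instances of $z$ where $z=\ell+z+\dots+z$. We further add
\[
x_{q_0}(a\#)=o,\qquad \bar x_{q_f}\sqsubseteq x_{q_f},\qquad o+o\sqsubseteq\bar x_{q_0}(a\#).
\]
All atoms so far are weak. The strong atom says that the sum of the terms $(y.u+y'.u')$ over all links is an instance of the sum of the terms $(y+y')$. In other words, one substitution $\theta$ satisfies $\theta y=y.u$ and $\theta y'=y'.u'$ for all links. We show that the constraint is satisfiable iff $q_f$ is not reachable.

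\emph{A run excludes a solution.} In a solution, let $K(x)=\{p\in\Gamma^*\mid x(p)=o\}$. A weak atom $y\sqsubseteq x$ implies $K(x)\subseteq K(y)$. In a link we have $\theta(y.p)=y.up$ for all words $p$, and likewise for $y'$. Applying $\theta^m$ to $y.w=y'.w'$ gives $y.u^mw=y'.(u')^mw'$. Hence
\[
u^mwp\in K(x)\quad\text{implies}\quad (u')^mw'p\in K(x').
\]
Start with $a\#\in K(x_{q_0})$ and follow the forward links along a run $\rho_1,\dots,\rho_t$ to $(q_f,n)$. This gives $a^n\#\rho_t\cdots\rho_1\in K(x_{q_f})\subseteq K(\bar x_{q_f})$. The backward links undo the run and give $a\#\in K(\bar x_{q_0})$. This contradicts $o+o\sqsubseteq\bar x_{q_0}(a\#)$.

\emph{Without a run there is a solution.} Now let $K$ be the least family of languages such that $a\#\in K(x_{q_0})$, $K(x_{q_f})\subseteq K(\bar x_{q_f})$, and for each link
\[
K(y)=u^*K(x),\qquad K(y')=\{(u')^mw'p\mid u^mwp\in K(y)\}\subseteq K(x').
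\]
Every word in these languages consists of $a^n\#$ followed by a sequence of rules. A forward link for $\rho$ may first increase $n$, and then applies the rule. It thus leads from $n$ to some $n'\ge f_\rho(n)$, and equality implies that it performs a step of the machine. A backward link for $\rho$ leads from $n$ to some $n'\ge f_\rho^{-1}(n)$.

Suppose $a\#\in K(\bar x_{q_0})$. A derivation of this fact starts with $n=1$ and passes forward links for some rules $\rho_1,\dots,\rho_t$, which lead to $x_{q_f}$. It must then remove the recorded rules. So it passes the backward links for $\rho_t,\dots,\rho_1$, in this order, and ends with $n=1$. All the maps $f_\rho$ and their inverses are strictly increasing, so one strict inequality on the way would make the last number exceed $1$. Hence all inequalities are equalities, and $q_f$ is reachable, contrary to assumption. We conclude that $a\#\notin K(\bar x_{q_0})$.

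Assign a hole to $\ell$. To each of $x_q,\bar x_q,y,y'$ assign the $\Gamma$-tree whose label is $o$ on its language $K$, and a hole elsewhere. Choose all these holes distinct, except that in each link
\begin{equation}\label{eq:link}
y(u^mwp)=y'((u')^mw'p)\qquad\text{for all }m,p .
\end{equation}
This is consistent: each of the two words determines $m$ and $p$, and the first is in $K(y)$ iff the second is in $K(y')$. The equation of the link is the case $m=0$. The weak atoms hold by the inclusions between the languages, and because $\bar x_{q_0}(a\#)$ is a hole.

Finally, let $\theta$ map each hole $y(p)$ to $y(up)$, and each hole $y'(p)$ to $y'(u'p)$. On a shared hole the two prescriptions agree, by \eqref{eq:link} for $m+1$. Since $uK(y)\subseteq K(y)$ and $u'K(y')\subseteq K(y')$, the labels $o$ are preserved as well. Hence $\theta y=y.u$ and $\theta y'=y'.u'$ for all links, so the strong atom holds.
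\end{proof}

\section{Outlook}
\label{sec:outlook}

We have shown that decidable inference, type safety, and full polymorphic recursion cannot be combined. Any two of them can: ML has the first two, the Milner--Mycroft system has the last two, and weak subsumption has the first and the last. A safe language with decidable inference must therefore reject some typable programs, or ask for annotations on them.

The main theorem needs only finite types, whereas both proofs of Section~\ref{sec:between} use infinite trees. We do not know which tolerances give a decidable problem over finite trees, nor whether one strong atom is decidable there in the presence of weak ones. The dichotomy also leaves out comparisons that are not closed under substitution, such as unifiability. These give up the transitivity of the instance relation, but they remain candidates for sharper type diagnosis.

\end{document}
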